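# Random gain and loss in a many-body avalanche model: Localization beyond the Hermitian threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ spins in i.i.d. complex fields with a bounded planar density and finite variance. For each $k$, the first $k$ spins interact through a Gaussian random matrix of strength $g_k$, which may be Hermitian or not. The Hermitian version of this model delocalizes almost surely, however weak the interaction, once the exponential decay rate of $g_k$ is below that of $2^{-k/2}$. We prove that gain and loss remove this instability. Suppose that $g_k$ decays regularly and faster than $k^{-8}$. Then, with probability tending to one at weak coupling, all but a small fraction of the eigenstates are close to product states, for all $L$ simultaneously. This covers every exponential and stretched-exponential decay. For those decays that delocalize the Hermitian model, we also prove that a rare seed still starts an avalanche. Localized and extended samples then both have positive probability at every coupling strength, so the fractal dimension is not self-averaging.

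## I. Introduction

Random gain and loss can localize states that real disorder leaves extended. De Tomasi and Khaymovich [1] found this effect in the Rosenzweig–Porter (RP) ensemble. Its fractal phase [2] tolerates non-Hermitian hopping, but turns into a localized phase when the diagonal entries fill a region of the complex plane. Later work predicted extended states in a logarithmic window [3], analyzed general RP-type deformations [4], and treated power-law hopping [5].

Ref. [1] ends by asking what remains of the effect in many-body systems. There the $2^L$ unperturbed energies are built from only $L$ fields, so one cannot average over one diagonal entry at a time. Numerics suggest that gain and loss strengthen many-body localization [6]. Their effect on the avalanche instability is raised in Ref. [6] as an open direction.

The avalanche [7] is the main proposed mechanism for the breakdown of many-body localization. A thermal inclusion that has absorbed $k$ spins is expected to absorb the next one if the coupling satisfies $g_k\gg2^{-k/2}$. In a chain, $g_k\propto\alpha^k$ and the threshold is $\alpha=1/\sqrt2$. In dimension $d\ge2$, $\ln g_k\propto-k^{1/d}$ and the condition always holds at large $k$.

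The standard models of this mechanism are the quantum sun model [8,9] and the ultrametric ensemble [10]. Von Soosten and Warzel [11] proved localization and delocalization results for the ultrametric ensemble, whose diagonal entries are independent. De Roeck and Hannani [12] proved localization in the quantum sun model for $\alpha<1/8$. These results are Hermitian. Non-Hermitian many-body localization and avalanches have also been studied for non-reciprocal hopping [13,14], which favors delocalization. We know of no rigorous result on avalanches with random gain and loss.

We study a model with the tensor structure and the $L$ fields of the quantum sun, and with random-matrix couplings as in the ultrametric ensemble. Its interaction is one quasi-local perturbation of independent spins. Interactions of extensive norm are not treated. The table gives the phase diagram for regular couplings $g_k=gb_k$ that decay faster than $k^{-8}$, at an exponential rate below that of $2^{-k/2}$.

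| | Real fields, Hermitian interaction | Complex fields, Hermitian or non-Hermitian interaction |
|---|---|---|
| Probability of a localized sample | $0$ | positive for all $g$; tends to $1$ as $g\to0$ |
| Probability of an extended sample | $1$ | positive for all $g$ |

The main difficulty is that resonances can no longer be excluded by a union bound. Even rare resonances can make eigenvectors nearly parallel, which amplifies every later perturbation. We control this with two functionals of singular values, integrated over the complex energy. They play the roles of the Wegner and Minami estimates, and the second is an exact supermartingale while an interaction term is switched on.

Section II defines the model and the probes. Section III states and proves the results, beginning with the Hermitian case. Section IV lists what remains open.

## II. Model and Methods

On $(\mathbb C^2)^{\otimes L}$ let

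$$H_L=\sum_{k=1}^L\left(\zeta_k\sigma_k^z+g_kV_k\right).\tag{1}$$

The term $V_k$ acts on spins $1,\dots,k$. It is a centered complex Gaussian matrix of size $N_k=2^k$ with

$$\mathbb E\,V_{ab}\overline{V_{cd}}=\delta_{ac}\delta_{bd}/N_k,\qquad \mathbb E\,V_{ab}V_{cd}=\tau\,\delta_{ad}\delta_{bc}/N_k .$$

Here $\tau\in[-1,1]$ is arbitrary. The value $\tau=1$ gives the Gaussian unitary ensemble, and $\tau=0$ the Ginibre ensemble. All $\zeta_k$ and $V_k$ are independent, and the same infinite sequence is used for every $L$.

We use three assumptions.

**(F)** The fields $\zeta_k$ are i.i.d., with a bounded density on $\mathbb C$ and $\mathbb E|\zeta_k|^2<\infty$.

**(G)** $g_k=gb_k>0$, with $b_1=1$ and $k^8b_k\to0$. For some $\Theta$, we have $b_{k+1}\ge b_k/\Theta$ and $j^8b_j\le\Theta k^8b_k$ for all $j\ge k$.

**(S)** $\alpha_*:=\liminf_k b_k^{1/k}>1/\sqrt2$.

Assumption (G) holds for $b_k\propto\alpha^k$ with $0<\alpha<1$, for $b_k\propto e^{-\beta k^{1/d}}$ with $\beta>0$ and $d\ge2$, and for $b_k=k^{-a}$ with $a>8$. Assumption (S) is the Hermitian avalanche condition. It holds in the last two examples, and in the first when $\alpha>1/\sqrt2$.

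We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Constants $c,C$ may change from line to line and never depend on the number of spins.

### A. Localized and extended samples

Let $|\nu\rangle$, $\nu\in\{\pm1\}^L$, be the $\sigma^z$ basis. A simple eigenvalue has a rank-one spectral projection $P$, formed from its right and left eigenvectors. We define two events.

- **$\mathrm{Loc}_\delta$.** For every $L$, there are at least $(1-\delta)2^L$ configurations $\nu$ for which $H_L$ has a simple eigenvalue with $\|P-|\nu\rangle\langle\nu|\|_2\le\delta$.
- **$\mathrm{Ext}$.** For every $\varepsilon>0$, the fraction of eigenvalues of $H_L$ whose unit right and left eigenvectors satisfy
$$\|\psi\|_\infty^2\le N_L^{-1+\varepsilon}g_L^{-2}\tag{2}$$
tends to one as $L\to\infty$.

The states counted in $\mathrm{Loc}_\delta$ have fractal dimension zero. Their biorthogonal inverse participation ratio $\sum_\nu|P_{\nu\nu}|^2$, the probe of Ref. [1], lies between $(1-\delta)^2$ and $(1+\delta)^2$.

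The states counted in $\mathrm{Ext}$ have dimension $D_2=-\ln\sum_\nu|\psi(\nu)|^4/\ln N_L$ asymptotically at least $D_*=\log_2(2\alpha_*^2)$. This is positive under (S), and it equals $1$ for subexponential decay.

### B. Adding one spin

As in Ref. [12], we first add a spin and then couple it. With $H_0=0$,

$$H_k=B_k+W_{s_k},\qquad B_k=(H_{k-1}+\zeta_k)\oplus(H_{k-1}-\zeta_k),\qquad s_k=g_k^2/N_k .$$

Here $W_s$ is a fresh matrix Brownian motion, with $W_1$ distributed as $\sqrt{N_k}\,V_k$. Its generator on real functions is

$$\mathcal A=\mathcal L+\tau\operatorname{Re}\mathcal M,\qquad \mathcal L=\sum_{a,b}\partial_{ab}\bar\partial_{ab},\qquad \mathcal M=\sum_{a,b}\partial_{ab}\partial_{ba},$$

where $\partial_{ab}$ is the holomorphic derivative in a matrix entry.

Put $\partial=\sum_a\partial_{aa}$. On functions of $H-z$ it acts as $-\partial_z$. Hence a term $\partial J$ with $J=o(1/|z|)$ integrates to zero over $z\in\mathbb C$. Throughout, $x_1,\dots,x_N$ denote the squared singular values of $H-z$.

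Two elementary facts will be used. First, $\sup_k\mathbb E\|V_k\|<\infty$, so (G) gives

$$\sum_kg_k\|V_k\|<\infty\quad\text{almost surely.}\tag{3}$$

Second, replacing finitely many $g_k$ by other positive numbers gives an equivalent law of the sequence $(H_L)$. Events of positive probability keep positive probability.

## III. Results

**Theorem 1 (localization).** *Assume (F) and (G). For all $\delta\in(0,1)$ and $g>0$,*

$$\mathbb P(\mathrm{Loc}_\delta)\ge1-Cg^{1/4}/\delta\qquad\text{and}\qquad\mathbb P(\mathrm{Loc}_\delta)>0 .$$

*The constant $C$ depends only on $\Theta$ and on the bound for the density of the fields.*

**Theorem 2 (avalanche).** *Assume (F), (G) and (S). Then $\mathbb P(\mathrm{Ext})>0$ for every $g>0$. If the single coupling $g_n$ is replaced by $\sqrt n$, then $\mathbb P(\mathrm{Ext})\to1$ as $n\to\infty$.*

**Corollary (coexistence).** *Under (F), (G) and (S), and for every $g>0$, the median of $D_2$ over the right eigenvectors of $H_L$ has no deterministic limit in probability.*

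Indeed, the median tends to $0$ on $\mathrm{Loc}_{1/4}$, and its lower limit is at least $D_*>0$ on $\mathrm{Ext}$. For comparison, the Hermitian model has only one behavior.

**Proposition 3.** *Let $\tau=1$, let the fields be real and i.i.d. with finite variance, and assume (G) and (S). Then $\mathbb P(\mathrm{Ext})=1$ for every $g>0$.*

### A. Hermitian model

Proposition 3 is a direct application of the method of stochastic characteristics of von Soosten and Warzel [11,15], and we claim no novelty for it. We set up the method for the Hermitization [16], because Theorem 2 needs that form.

For an $N\times N$ matrix $H$ and $\eta>0$, define

$$\mathcal G=\begin{pmatrix}-i\eta&H-z\\(H-z)^\dagger&-i\eta\end{pmatrix}^{-1},\qquad \rho_H(z,\eta)=\frac{\operatorname{Tr}\mathcal G}{2iN}=\frac1N\sum_i\frac{\eta}{x_i+\eta^2},\qquad q=\frac{\operatorname{Tr}\mathcal G_{21}}N .$$

We have $\mathcal G^\dagger\mathcal G=\operatorname{Im}\mathcal G/\eta$, $\rho\le1/\eta$ and $|q|^2\le\rho/\eta$.

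Let $H(t)=B+W_{t/N}$ for $0\le t\le T$. A *characteristic* is a solution of

$$\dot\eta_t=-\rho_t,\qquad\dot z_t=-\tau q_t,$$

where $\rho_t$ and $q_t$ are evaluated for $H(t)$ at $(z_t,\eta_t)$. Every endpoint $(z_T,\eta_T)$ determines a unique characteristic, which depends on it continuously. The bounds above and Cauchy–Schwarz give

$$\eta_T\le\eta_0\le\eta_T+\sqrt{2T},\qquad|z_0-z_T|^2\le T\ln(\eta_0/\eta_T).\tag{4}$$

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. For $N\ge N_0(\varepsilon)$, any deterministic $B$ and any $T\le N$, the following hold with probability at least $1-1/N$.*

*(i) Along every characteristic with $|z_T|\le N$ and $N^{-1+\varepsilon}\le\eta_T\le N$, the oscillation of $\rho_t$ is at most $N^{-\varepsilon/2}$.*

*(ii) Let $z$ be an eigenvalue of $H(T)$ with $|z|\le N$ and $\rho_{H(T)}(z,N^{-1+\varepsilon})\ge3N^{-\varepsilon/2}$. Then its unit right and left eigenvectors satisfy $\|\psi\|_\infty^2\le N^{-1+2\varepsilon}/T$.*

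*Proof.* Fix a starting point, and stop the characteristic if $\eta_t$ reaches $\eta_*=N^{-1+\varepsilon}/2$. Let $\mathcal W$ be the Hermitization of $W$. Then

$$d\mathcal W\,\mathcal G\,d\mathcal W=\begin{pmatrix}i\rho&\tau q\\ \tau\bar q&i\rho\end{pmatrix}dt .$$

This Itô term cancels the motion of $(z_t,\eta_t)$, leaving $d\mathcal G=-\mathcal G\,d\mathcal W\,\mathcal G$. Thus $\rho_t$ is a martingale, with quadratic variation at most

$$C\int\frac{\rho_t\,dt}{N^2\eta_t^3}\le\frac{C}{(N\eta_*)^2}\le CN^{-2\varepsilon}.$$

Each $\operatorname{Im}\mathcal G_{aa}$ is a positive martingale. Stop it also when $\rho_t\le N^{-\varepsilon/2}$. Its logarithm then has nonpositive drift and quadratic variation at most $C\int dt/(N\eta_t^2)\le CN^{-\varepsilon/2}$.

Apply the exponential martingale inequality. Outside an event of probability $CNe^{-cN^{\varepsilon/2}}$, and up to the respective stopping times,

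$$|\rho_t-\rho_0|\le N^{-\varepsilon/2}/4,\qquad\operatorname{Im}\mathcal G_{aa}\le2/\eta_0\quad\text{for all }a .$$

These bounds therefore hold simultaneously on any grid of starting points of polynomial size.

The derivatives of $\rho$ and $q$ in $(z,\eta)$ are bounded by $C\|\mathcal G\|_2^2/N=2C\rho/\eta$. By the resolvent identity, this quantity changes by a bounded factor within distance $\eta/10$. Gronwall's inequality shows that a sufficiently small initial distance between characteristics grows by a factor at most $\exp(C\int\rho_t\,dt/\eta_t)=(\eta_0/\eta_T)^C\le N^{C'}$. A fine enough polynomial grid therefore gives (i).

In (ii), take the characteristic ending at $(z,N^{-1+\varepsilon})$. It has $\rho_t\ge2N^{-\varepsilon/2}$, so $\eta_0\ge2TN^{-\varepsilon/2}$. The grid gives $\operatorname{Im}\mathcal G_{aa}\le3/\eta_0$ at time $T$. Either $(0,\psi)$ or $(\psi,0)$ is a null vector of the Hermitization. Hence $\|\psi\|_\infty^2\le\eta_T\max_a\operatorname{Im}\mathcal G_{aa}\le3\eta_T/\eta_0$. ∎

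We call step $k$ *$\varepsilon$-good* if (i) and (ii) hold with $B=B_k$ and $T=g_k^2$. By Borel–Cantelli, almost surely all late steps are $\varepsilon$-good.

*Proof of Proposition 3.* By (3) and the law of large numbers, the spectrum eventually lies in $[-CL,CL]$. Cut this interval into pieces of length $N^{-1+\varepsilon}$, where $N=N_L$. An eigenvalue in a piece containing at least $6N^{\varepsilon/2}$ eigenvalues satisfies the hypothesis of Lemma 4(ii). There are at most $CLN^{1-\varepsilon/2}=o(N)$ other eigenvalues. Since $\varepsilon$ is arbitrary, Ext holds. ∎

### B. Non-Hermitian model: localization

#### 1. One small singular value

Let $K_t=t^{-1}\sum_ie^{-x_i/t}$. After integration over $z$, it satisfies a heat equation up to errors that we can control.

**Lemma 5.** *There is an absolute constant $C$ such that, for every $H$, $t>0$ and $0<\varepsilon\le1$,*

$$\int(\mathcal A-\partial_t)K_t\,d^2z\le C\int\Big[\sum_i\frac{\varepsilon}{(x_i+t)^2}+\sum_{i\ne j}\frac{\varepsilon^{-1}}{(x_i+t)(x_j+t)}\Big]d^2z .$$

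*Proof.* By scaling, take $t=1$ and write $K=K_1$. Take a singular value decomposition $B=H-z=\sum_i\sqrt{x_i}\,\xi_i\chi_i^\dagger$. The matrix $c_{ij}=\xi_i^\dagger\chi_j$ is unitary.

For a function $f$, put $f_i=f(x_i)$ and $J_f=\operatorname{Tr}[f(B^\dagger B)B^\dagger]=\sum_if_i\sqrt{x_i}\,c_{ii}$. Let $f[i,j]$ be the divided difference at $x_i,x_j$, understood as a derivative when the points coincide. Set

$$h(x)=e^{-x},\qquad\phi(x)=\frac1{1+x},\qquad\Pi=\sum_{i\ne j}\phi_i\phi_j .$$

The formula for the derivative of a matrix function gives

$$\mathcal LK=\sum_{i,j}(xh')[i,j],\qquad\mathcal MK=\sum_{i,j}h'[i,j]\sqrt{x_ix_j}\,c_{ii}c_{jj},$$

$$\partial K=J_{h'},\qquad\partial J_f=\sum_{i,j}f[i,j]\sqrt{x_ix_j}\,c_{ij}c_{ji}.$$

If $|f'|\le C\phi^3$, then integrating $f'$ between $x_i$ and $x_j$ gives

$$|f[i,j]|\le C\phi_i\phi_j\max(\phi_i,\phi_j).\tag{5}$$

The diagonal terms of $\mathcal LK$ sum to $\partial_tK_t$ at $t=1$. By (5), the others are bounded by $C\Pi$.

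To treat $\mathcal MK$ we add a total derivative. With $f=h'+2h\phi$ and $p=(1+x)^2e^{-x}$,

$$\begin{aligned}\mathcal MK+\partial(2KJ_\phi-J_f)={}&-\sum_{i,j}\phi_i\phi_j\,p[i,j]\sqrt{x_ix_j}\,c_{ii}c_{jj}\\&-\sum_{i,j}\big(2K\phi_i\phi_j+f[i,j]\big)\sqrt{x_ix_j}\,c_{ij}c_{ji}.\end{aligned}$$

Here we used $\phi[i,j]=-\phi_i\phi_j$ and $h'[i,j]+h_i'\phi_j+h_j'\phi_i=-\phi_i\phi_jp[i,j]$.

The diagonal terms of the two sums combine to $-2\sum_i(K-h_i)\phi_i^2x_ic_{ii}^2$. Since $h\le\phi$, this is bounded by $2\Pi$. The off-diagonal part of the first sum is bounded by $C\Pi$, by (5).

In the off-diagonal part of the second sum, split $K=(K-h_i-h_j)+(h_i+h_j)$. By unitarity of $c$, the first piece contributes at most

$$2\sum_lh_l\sum_{i,j\ne l}\sqrt{\phi_i\phi_j}\,|c_{ij}c_{ji}|\le2\sum_lh_l\sum_{i\ne l}\phi_i\le2\Pi .$$

The remaining term of a pair with $x_i\le x_j$ is at most

$$C\phi_i^{3/2}\phi_j^{1/2}|c_{ij}|\le C\varepsilon\phi_i^2|c_{ij}|^2+C\varepsilon^{-1}\phi_i\phi_j .$$

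Sum over pairs and integrate. The total derivative drops out, because $2KJ_\phi-J_f$ has Gaussian decay in $z$. ∎

#### 2. Several small singular values

Let $e_n$ be the elementary symmetric polynomials. For $w>0$ define

$$F_m=m!\,e_{N-m}(x),\qquad\Delta=\prod_i(x_i+w),\qquad\varphi_m=\frac{F_m}{\Delta},\qquad A_m=\int\varphi_m\,d^2z ,$$

with $F_m=0$ for $m>N$. The diffusion of determinants such as $\Delta$ under Ginibre noise was studied in Ref. [17]. Here we need their ratios.

The function $\varphi_m$ and its derivatives are $O(|z|^{-2m})$, locally uniformly in $(H,w)$. So $A_m$ is a smooth function of $(H,w)$ for $m\ge2$.

**Lemma 6.** *For $m\ge2$,*

$$(\mathcal A-2\partial_w)A_m\le\frac{4m}{(m+2)w}A_m+(m+6)A_{m+1}.$$

*Proof.* Write $F=F_m$ and $B=H-z$. By Cauchy–Binet, $F/m!$ is the sum of the squared moduli of the minors of $B$ of size $N-m$. Each minor of size $N-m-1$ lies in $(m+1)^2$ of these. On any minor, $\partial_{ab}\partial_{ba}=-\partial_{aa}\partial_{bb}$. Therefore

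$$\mathcal LF=(m+1)F_{m+1},\qquad\mathcal MF=-\partial^2F .$$

The holomorphic derivatives of $\ln\Delta$ and $F$ in a direction $E$ are $\operatorname{Tr}RE$ and $\operatorname{Tr}R_FE$, where

$$R=(B^\dagger B+w)^{-1}B^\dagger,\qquad R_F=\sum_i\sqrt{x_i}\,\frac{\partial F}{\partial x_i}\,\chi_i\xi_i^\dagger .$$

Put $\Gamma=\sum_i(x_i+w)^{-1}$. A second differentiation gives

$$\mathcal L\Delta^{-1}=\frac{\|R\|_2^2-w\Gamma^2}{\Delta},\qquad\mathcal M\Delta^{-1}=\frac{\operatorname{Tr}R^2+(\operatorname{Tr}R)^2}{\Delta}=\partial^2\Delta^{-1}.$$

Since $\operatorname{Tr}R_FR^\dagger\ge0$, the product rule yields

$$\mathcal L\varphi_m\le(m+1)\varphi_{m+1}+(\|R\|_2^2-w\Gamma^2)\varphi_m,$$

$$\mathcal M\varphi_m=\partial\big(F\,\partial\Delta^{-1}-\Delta^{-1}\partial F\big)-2\Delta^{-1}\operatorname{Tr}R_FR .$$

We have $x_i\,\partial F/\partial x_i\le F$ and $\sum_i\partial F/\partial x_i=F_{m+1}$. Hence $\|R_F\|_2^2\le FF_{m+1}$, and

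$$2|\operatorname{Tr}R_FR|\le F_{m+1}+\|R\|_2^2F .$$

Also $\partial_w\varphi_m=-\Gamma\varphi_m$ and $\|R\|_2^2=\Gamma-w\sum_i(x_i+w)^{-2}$. Up to a total derivative, we obtain

$$(\mathcal A-2\partial_w)\varphi_m\le(m+2)\varphi_{m+1}+U\varphi_m,\qquad U=4\Gamma-w\Gamma^2-2w\sum_i(x_i+w)^{-2}.$$

For a set $I$ of $m$ indices, let $y=\sum_{i\in I}(x_i+w)^{-1}$. Then

$$U\le\sum_{i\notin I}\frac4{x_i+w}+4y-\Big(1+\frac2m\Big)wy^2\le\sum_{i\notin I}\frac4{x_i+w}+\frac{4m}{(m+2)w}.$$

Multiply by $m!\prod_{i\notin I}x_i$ and sum over $I$. This gives $UF_m\le4F_{m+1}+\frac{4m}{(m+2)w}F_m$. Integration over $z$ finishes the proof. ∎

#### 3. Iteration over the spins

In proving the first bound of Theorem 1 we may assume that $g$ is small. Put $\ell=1+\ln^2g$ and

$$w_k=2\sum_{j>k}s_j,\qquad u_k=\frac9{N_k}\sum_{j>k}g_j^2 .$$

During step $k$, as $s$ runs from $0$ to $s_k$, use the parameters

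$$w=w_{k-1}-2s,\qquad u=\tfrac12u_{k-1}-9s .$$

They end at $(w_k,u_k)$. By (G), throughout the step,

$$cs_k\le w\le Cs_k\le1,\qquad w\le u\le Ckw,\qquad1+\ln^2w\le C\ell k^2 .\tag{6}$$

Our two functionals of an $N\times N$ matrix are

$$X=\frac1N\int d^2z\int_0^\infty\frac{K_{t+w/2}\;dt}{t(1+\ln^2t)},\qquad Y=\frac1N\Big(\frac w5A_2+w^2\sum_{m\ge3}u^{m-3}A_m\Big).$$

Let $X_k,Y_k$ be their values for $H_k$ at $(w_k,u_k)$. The measure in $t$ has mass $\pi$, so $X_0=\pi^2$. Also $Y_0=0$.

Restricting $t$ to $[x_i+w,2(x_i+w)]$ in the $i$th term gives

$$\int\sum_i\frac{d^2z}{(x_i+w)\,(1+\ln^2(x_i+w))}\le CNX .\tag{7}$$

**Proposition 7.** *Let $Q_k=(k+1)^{-5}X_k+\ell Y_k$. Then*

$$\mathbb P\big(\sup_kQ_k>g^{-1/4}\big)\le Cg^{1/4}.$$

*Proof.* Write $\mathbb E'$ for the expectation conditional on the first $k-1$ steps.

*Adding the spin.* In this paragraph $N=N_{k-1}$, and $X,Y,w,u,A_m,\Gamma$ refer to $H_{k-1}$. Passing to $B_k$ leaves $X$ unchanged, by additivity and translation invariance.

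Put $\tilde X=1+\ell k^2X$. Split $\Gamma=\Gamma'+\Gamma''$ into the terms with $x_i\le1$ and those with $x_i>1$. By (6), (7) and Cauchy–Schwarz,

$$\int\Gamma'\,d^2z\le CN\tilde X,\qquad\Gamma''\le N,\qquad\int(\Gamma'')^2d^2z\le CN^2X .$$

The field $\zeta_k$ has a bounded density on $\mathbb C$. It follows that

$$\sup_z\mathbb E'\,\Gamma(z\pm2\zeta_k)\le CN\tilde X,\qquad\mathbb E'\!\int\Gamma(z-\zeta_k)\Gamma(z+\zeta_k)\,d^2z\le CN^2\tilde X^2.\tag{8}$$

The function $\varphi_m$ of $B_k$ equals

$$\sum_{i+j=m}\binom mi\varphi_i(z-\zeta_k)\,\varphi_j(z+\zeta_k).$$

We have $\varphi_0\le1$ and $\varphi_1\le\Gamma$. The terms with $i=0$ or $j=0$ thus contribute at most $Y$ to $Y(B_k)$. For the other products, the expected integral is at most:

- $CN^2\tilde X^2$ if $i=j=1$;
- $CN\tilde XA_j$ if $i=1$ and $j\ge2$, and symmetrically;
- $CA_iA_j$ if $i,j\ge2$.

The halving of $u$ compensates the binomial coefficient, since $(u/2)^{m-3}\binom mi\le8u^{m-3}$. By (6), $\Sigma:=\sum_{j\ge2}u^{j-2}A_j\le CkNY/w$. Therefore

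$$\mathbb E'Y(B_k)\le Y+\frac CN\big(wN^2\tilde X^2+w^2N\tilde X\Sigma+w^2u\Sigma^2\big)\le Y+Cg_k^2(\tilde X+k^2Y)^2 .$$

Using $g_k\le\Theta gk^{-8}$, we conclude that

$$\mathbb E'Y(B_k)\le Y_{k-1}+Cg^2\ell^2k^{-2}(1+Q_{k-1})^2 .\tag{9}$$

*Switching on the interaction.* Apply Lemma 6 with $\dot w=-2$ and $\dot u=-9$. In the resulting upper bound for the drift of $NY$:

- the coefficient of $A_2$ is $\frac25-\frac25=0$;
- the coefficient of $A_3$ is $\left(\frac85+\frac{12}5-4\right)w=0$;
- the coefficient of $A_m$, $m\ge4$, is at most $w^2u^{m-4}\,[m+5-9(m-3)]\le0$.

Thus $Y$ is a nonnegative local supermartingale, hence a supermartingale. In particular, $\mathbb E'Y_k\le\mathbb E'Y(B_k)$.

The two errors in Lemma 5 are controlled by $X$ and $Y$. By (7),

$$\int\sum_i\frac{d^2z}{(x_i+w)^2}\le\frac{C\ell k^2NX}{w}.$$

Since $\Delta=\sum_mw^mF_m/m!$ and $w\le u$,

$$\int\sum_{i\ne j}\frac{d^2z}{(x_i+w)(x_j+w)}=\int\frac{\partial_w^2\Delta}{\Delta}\,d^2z=\sum_{m\ge2}\frac{w^{m-2}A_m}{(m-2)!}\le\frac{5NY}w .$$

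Apply Itô's formula and Lemma 5 to $\int K_{t+w/2}\,d^2z$, take expectations, and integrate over $t$. This gives

$$\mathbb E'X(s)\le X_{k-1}+\frac C{s_k}\int_0^s\big(\varepsilon\ell k^2\,\mathbb E'X(s')+\varepsilon^{-1}\mathbb E'Y(B_k)\big)\,ds' .$$

The expectations are finite, because $X\le C(1+\|H\|^2)/w$. Choose $\varepsilon=c/(\ell k^3)$. Gronwall's inequality yields

$$\mathbb E'X_k\le(1+1/k)X_{k-1}+C\ell k^3\,\mathbb E'Y(B_k).\tag{10}$$

*Conclusion.* On the event $Q_{k-1}\le g^{-1/4}$, equations (9) and (10) give

$$\mathbb E'Q_k\le(1+Ck^{-2})Q_{k-1}+C\ell^3g^{3/2}k^{-2}.$$

Stop the sequence when it first exceeds $g^{-1/4}$. The stopped sequence has uniformly bounded expectation, and Markov's inequality proves the claim. ∎

#### 4. Eigenvectors

For a simple eigenvalue $\lambda$ of $B$ with projection $P$, let $S$ be the reduced resolvent. It is defined by $SP=PS=0$ and $S(B-\lambda)=1-P$.

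**Lemma 8.** *Suppose that $\|P\|_2\le2$ and $\|S\|_2\le\Lambda$, and that $\kappa=\Lambda\sqrt s$ is below a small absolute constant. With probability at least $1-C\kappa$, the matrix $B+W_s$ has a simple eigenvalue with*

$$\|P'-P\|_2\le C\sqrt\kappa,\qquad\|S'\|_2\le(1+C\sqrt\kappa)\Lambda .$$

*Proof.* Shift and scale so that $\lambda=0$, $\Lambda=1$ and $s=\kappa^2$. Let $G_t=(B+W_t-z_t)^{-1}$, with $z_0=-1/4$ and $\dot z_t=-\tau\operatorname{Tr}G_t$. Initially

$$G_0=4P+R_0,\qquad R_0=S(1+S/4)^{-1},\qquad\|R_0\|_2\le4/3 .$$

Itô's formula gives $dG=-G\,dW\,G$, whose quadratic variation in Hilbert–Schmidt norm is $\|G\|_2^4\,dt$. So $\|G_t-G_0\|_2$ stays below $\sqrt\kappa$ up to time $s$, except with probability $C\kappa$.

On the circle $|\omega-4|=1$, the operator norm of $(G_0-\omega)^{-1}$ is bounded by an absolute constant. By the contour formula for spectral projections,

$$G_s=\omega'P'+R',\qquad P'R'=R'P'=0,$$

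where $P'$ is a rank-one projection and $|\omega'-4|+\|P'-P\|_2+\|R'-R_0\|_2\le C\sqrt\kappa$.

Thus $z_s+1/\omega'$ is a simple eigenvalue of $B+W_s$, with projection $P'$. Its reduced resolvent is $R'(1-R'/\omega')^{-1}$. This differs from $S=R_0(1-R_0/4)^{-1}$ by at most $C\sqrt\kappa$ in Hilbert–Schmidt norm. ∎

*Proof of Theorem 1.* Choose independent uniform signs $\nu_1,\nu_2,\dots$. Starting from the eigenvalue of $H_0$, we follow one simple eigenvalue $\lambda_k$ of $H_k$ and maintain the bound

$$\|S_k\|_2^2\le\Lambda_k^2:=N_k(k+1)^9/g .$$

We declare failure if some $Q_k$ exceeds $g^{-1/4}$, or if one of the two following operations does not succeed.

First pass to the eigenvalue $\lambda_{k-1}+\nu_k\zeta_k$ of $B_k$. Put $z=\lambda_{k-1}+2\nu_k\zeta_k$ and $a=\|(H_{k-1}-z)^{-1}\|_2^2$. We require $a\le\Lambda_{k-1}^2/2$. The eigenvalue is then simple, with projection $P_{k-1}\otimes|\nu_k\rangle\langle\nu_k|$. Its reduced resolvent has squared norm at most $\frac32\Lambda_{k-1}^2$.

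We have $\Gamma(z)\ge a/(1+w_{k-1}a)$ and $w_{k-1}\Lambda_{k-1}^2\le Cg\le2$. So $a>\Lambda_{k-1}^2/2$ forces $\Gamma(z)\ge\Lambda_{k-1}^2/4$. By (8) and $Q_{k-1}\le g^{-1/4}$, this has conditional probability at most $C\ell g^{3/4}k^{-2}$.

Next apply Lemma 8, with

$$\kappa_k=\Lambda_{k-1}\sqrt{3s_k/2}\le Cg^{1/2}k^{-7/2}.$$

Except with probability $C\kappa_k$, we obtain $\|S_k\|_2^2\le2\Lambda_{k-1}^2\le\Lambda_k^2$. The projection moves by at most $Cg^{1/4}k^{-7/4}$. These displacements sum to at most $Cg^{1/4}$, so the condition $\|P\|_2\le2$ is preserved.

By Proposition 7, the total probability of failure is at most $Cg^{1/4}$. Without failure,

$$\big\|P_L-|\nu_1\dots\nu_L\rangle\langle\nu_1\dots\nu_L|\big\|_2\le Cg^{1/4}\quad\text{for all }L .$$

By Markov's inequality, the failing sign sequences have measure at most $\delta$, except on a set of samples of probability $Cg^{1/4}/\delta$. This proves the first bound when $\delta\ge Cg^{1/4}$. Otherwise the bound is trivial.

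Now let $g$ be arbitrary. Replace $g_k$ by $g_n(n/k)^8$ for $k\le n$. The new sequence satisfies (G) with constant $\max(\Theta,2^8)$, and its first term $n^8g_n$ tends to zero. For large $n$, the first bound gives $\mathbb P(\mathrm{Loc}_\delta)>0$ for the new sequence. Equivalence of the two laws gives the same for the original one. ∎

### C. Non-Hermitian model: avalanche

By (S), fix $\varepsilon_0\in(0,1/2)$ such that $g_k^2\ge N_k^{-1+2\varepsilon_0}$ for large $k$. Define

$$\mu_k(\varepsilon,R)=\inf\big\{\rho_{H_k}(z,\eta):\ |z|\le R\sqrt k,\ \ N_k^{-1+\varepsilon}\le\eta\le1\big\},\qquad\mu_k=\mu_k(\varepsilon_0,1).$$

We show that one strong coupling creates a lower bound on $\mu_k$, and that the bound then propagates.

We need the following consequence of (F). Almost surely, the empirical second moments of the fields converge to a nondegenerate $2\times2$ matrix, and $\max_{j\le k}|\zeta_j|=o(\sqrt k)$. Fix such fields and take independent uniform signs $\nu_j$. By Lindeberg's theorem, $k^{-1/2}\sum_{j\le k}\nu_j\zeta_j$ has a nondegenerate planar Gaussian limit. So does $k^{-1/2}\sum_{k<j\le L}\nu_j\zeta_j$, whenever $L/k$ converges to a number greater than one.

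**Lemma 9 (seed).** *Replace $g_n$ by $\sqrt n$. Then $\mathbb P(\mu_n\ge n^{-2})\to1$ as $n\to\infty$.*

*Proof.* By (3), $B_n$ differs from $\sum_{k\le n}\zeta_k\sigma_k^z$ by a matrix whose norm is almost surely bounded in $n$. In particular, $\|B_n\|\le Cn$ for large $n$.

For a nondegenerate planar Gaussian variable $Z$, the expectation $\mathbb E(|Z-z|^2+\omega^2)^{-1}$ diverges as $\omega\to0$, uniformly for $|z|\le5$. Combine this with the central limit theorem and Weyl's inequality for singular values. There is then a fixed $\omega\in(0,1)$ such that, almost surely for large $n$,

$$n\,\rho_{B_n}(z,\omega\sqrt n)\ge3\omega\sqrt n\qquad\text{for all }|z|\le5\sqrt n .\tag{11}$$

Suppose that step $n$, with $T=n$, is $\varepsilon_0$-good. Consider a characteristic with $|z_T|\le\sqrt n$ and $N_n^{-1+\varepsilon_0}\le\eta_T\le\sqrt n$. By (4), $|z_0|+\eta_0\le Cn$.

If $\eta_0\ge\omega\sqrt n$, then $\rho_0\ge\eta_0/(Cn)^2\ge2n^{-2}$. Hence $\rho_0/2\le\rho_t\le2\rho_0$ and $\eta_t\ge(n-t)\rho_0/2$. It follows that $|q_t|\le2/\sqrt{n-t}$, and so $|z_0|\le5\sqrt n$.

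The equality $\eta_0=\omega\sqrt n$ is therefore impossible, since (11) would give $\eta_0\ge n\rho_0/2\ge3\eta_0/2$. For $\eta_T=\sqrt n$ we have $\eta_0>\omega\sqrt n$. By continuity, the same holds for all $\eta_T$ in the range. Thus $\rho_T\ge n^{-2}$. ∎

**Lemma 10 (propagation).** *Let $0<\varepsilon\le\varepsilon_0$, $R\ge1$ and $\theta=\varepsilon/20$. There are a constant $c>0$ and an almost surely finite $k_0$, whose randomness comes only from the fields, with the following property. Suppose that $k\ge k_0$ and $1+\theta\le L/k\le1+3\theta$, that steps $k+1,\dots,L$ are $\varepsilon$-good, and that $\mu_k\ge N_k^{-\theta}$. Then $\mu_L(\varepsilon,R)\ge c\mu_k$. This holds whatever the first $k$ couplings are.*

*Proof.* Put $r_j=\sum_{j<i\le L}g_i\sqrt{2i}$, so that $r_j\le1$ for $j\ge k\ge k_0$. Put $\eta^{(k)}=N_k^{-1+\varepsilon_0}$, and $\eta^{(j)}=N_j^{-1+\varepsilon}$ for $j>k$. Define

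$$f_k(z)=\tfrac12\mu_k\,\mathbf 1\{|z|\le\sqrt k-1\},\qquad f_j(z)=\tfrac12\big[f_{j-1}(z-\zeta_j)+f_{j-1}(z+\zeta_j)\big].$$

We claim that, for $k\le j\le L$,

$$\rho_{H_j}(z',\eta)\ge(1-1/k)^{j-k}f_j(z)\quad\text{if }|z'-z|\le r_j\text{ and }\eta^{(j)}\le\eta\le1+r_j .\tag{12}$$

For $j=k$ this follows from the definition of $\mu_k$ and the fact that $\eta\rho$ increases with $\eta$.

Assume (12) for $j-1$, and take $z$ with $f_j(z)>0$. Then $|z|\le Cj$ and

$$a:=(1-1/k)^{j-1-k}f_j(z)\ge\tfrac14N_k^{-4\theta}\ge N_j^{-\varepsilon/4}.$$

The function $\rho_{B_j}$ is the average of the two translates of $\rho_{H_{j-1}}$ by $\pm\zeta_j$.

Consider a characteristic of step $j$ ending at a point $(z',\eta)$ as in (12). By (4), $|z_0-z|\le r_{j-1}$ and $\eta_0\le1+r_{j-1}$. If also $\eta_0\ge\eta^{(j-1)}$, then $\rho_0\ge a$. Since the step is good, it follows that

$$\rho_t\ge a-N_j^{-\varepsilon/2}\ge(1-1/k)a,\qquad\eta_0\ge g_j^2a/2>2N_j^{-1+\varepsilon_0}\ge\eta^{(j-1)} .$$

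In particular, $\eta_0$ never equals $\eta^{(j-1)}$. It is larger when $\eta=1$, so by continuity it is always larger. This proves (12).

Finally, $f_L(z)$ equals $\mu_k/2$ times the probability, over the signs, that

$$\Big|z-\sum_{k<j\le L}\nu_j\zeta_j\Big|\le\sqrt k-1 .$$

By the central limit theorem and compactness, this probability is at least $c$ for all $|z|\le R\sqrt L$, once $k\ge k_0$. ∎

*Proof of Theorem 2.* Replace $g_n$ by $\sqrt n$. With probability tending to one as $n\to\infty$, three things hold: $\mu_n\ge n^{-2}$, all later steps are $\varepsilon_0$-good, and $n$ exceeds the $k_0$ of Lemma 10 for $(\varepsilon,R)=(\varepsilon_0,1)$. We work on this event.

Let $\theta_0=\varepsilon_0/20$, $n_0=n$ and $n_{i+1}=\lceil(1+\theta_0)n_i\rceil$. Lemma 10 gives inductively

$$\mu_{n_i}\ge c^in^{-2}\ge n_i^{-C},$$

with $C$ independent of $n$. For large $n$ this exceeds $N_{n_i}^{-\theta_0}$, so the induction continues. Applying the lemma from $k=n_i$ to any $L\in[n_{i+1},n_{i+2}]$ gives $\mu_L\ge L^{-C}$ for all large $L$.

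Now fix $\varepsilon\le\varepsilon_0$ and $R\ge1$. Almost surely all late steps are $\varepsilon$-good. Apply Lemma 10 once more, with $k=\lfloor L/(1+\varepsilon/10)\rfloor$. For large $L$,

$$\mu_L(\varepsilon,R)\ge cL^{-C}\ge3N_L^{-\varepsilon/2}.$$

By Lemma 4(ii), every eigenvalue in the disk $|z|\le R\sqrt L$ satisfies (2), with $2\varepsilon$ in place of $\varepsilon$.

It remains to count the eigenvalues outside the disk. Schur's inequality and (3) give, for large $L$,

$$\sum_i|\lambda_i(H_L)|^2\le\|H_L\|_2^2\le CLN_L .$$

Their fraction is thus at most $C/R^2$. Letting $R\to\infty$ and $\varepsilon\to0$ along sequences proves Ext. This is the second assertion of the theorem. The first follows from equivalence of laws. ∎

### D. Qualitative understanding of the results

This subsection is heuristic and is not used in the proofs.

A matrix element of $g_kV_k$ has size $g_kN_k^{-1/2}$. Real levels are about $N_k^{-1}$ apart, which gives the Hermitian threshold. Levels spread over a planar region are about $N_k^{-1/2}$ apart, so the exponential factor cancels. This is the obstruction found in Ref. [1].

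The comparison assumes nearly orthogonal eigenvectors, and $X$ tests this assumption. For a matrix with simple spectrum,

$$\lim_{t\to0}\int K_t\,d^2z=\pi\sum_i\|P_i\|_2^2 .$$

So $X$ is a regularized mean of the squared eigenvalue condition numbers. Proposition 7 shows that it typically grows at most polynomially at weak coupling, which is too slow to offset the decay of $g_k$.

For a Ginibre matrix, by contrast, $\|P_i\|_2^2$ is of order $N$ [18]. Perturbations are then amplified enough to restore the Hermitian criterion. A seed of this kind reproduces itself as spins are added, which is what Lemma 10 expresses. In this way the first few spins can decide the phase of an arbitrarily large sample.

## IV. Conclusions

For the model (1) under (F) and (G), the localizing effect of a complex potential survives with only $L$ random fields. It holds even when the interaction is Hermitian. At weak coupling it extends localization from the exponential threshold $2^{-k/2}$ to power-law decay, including the stretched exponentials that describe a quasi-local perturbation in any dimension. Under (S), however, avalanches retain a positive probability, and localized and extended samples coexist.

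Several questions remain open. We do not expect the exponent $8$ to be optimal. We have not shown that almost every sample is either localized or extended, nor that avalanches are impossible at strong coupling when $\alpha<1/\sqrt2$. Level statistics were not studied. Finally, a system with extensive interactions offers many places for a seed. Theorem 2 suggests that gain and loss then delay an avalanche without ruling it out.

## References

[1] G. De Tomasi and I. M. Khaymovich, *Non-Hermitian Rosenzweig-Porter random-matrix ensemble: Obstruction to the fractal phase*, arXiv:2204.00669.

[2] V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. **17**, 122002 (2015).

[3] Y. V. Fyodorov, *Kac-Rice inspired approach to non-Hermitian random matrices*, arXiv:2506.21058.

[4] G. Cipolloni, L. Erdős and J. Henheik, *On a Rosenzweig-Porter-type model*, arXiv:2607.02446.

[5] G. De Tomasi and I. M. Khaymovich, *Non-Hermiticity induces localization: good and bad resonances in power-law random banded matrices*, arXiv:2302.00015.

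[6] G. De Tomasi and I. M. Khaymovich, *Stable many-body localization under random continuous measurements in the no-click limit*, arXiv:2311.00019.

[7] W. De Roeck and F. Huveneers, Phys. Rev. B **95**, 155129 (2017).

[8] J. Šuntajs and L. Vidmar, Phys. Rev. Lett. **129**, 060602 (2022).

[9] J. Šuntajs, M. Hopjan, W. De Roeck and L. Vidmar, *Similarity between a many-body quantum avalanche model and the ultrametric random matrix model*, arXiv:2308.07431.

[10] Y. V. Fyodorov, A. Ossipov and A. Rodriguez, J. Stat. Mech., L12001 (2009).

[11] P. von Soosten and S. Warzel, *The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion*, Electron. J. Probab. **23** (2018); *Delocalization and continuous spectrum for ultrametric random operators*, Ann. Henri Poincaré **20** (2019).

[12] W. De Roeck and A. Hannani, *Many-body localization and Poisson statistics in the Quantum Sun model*, arXiv:2506.13511.

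[13] R. Hamazaki, K. Kawabata and M. Ueda, *Non-Hermitian many-body localization*, arXiv:1811.11319.

[14] L. O'Brien and G. Refael, *Probing localization properties of many-body Hamiltonians via an imaginary vector potential*, arXiv:2304.14449.

[15] P. von Soosten and S. Warzel, *Non-ergodic delocalization in the Rosenzweig–Porter model*, Lett. Math. Phys. **109**, 905 (2019).

[16] J. Feinberg and A. Zee, Nucl. Phys. B **504**, 579 (1997).

[17] Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski and P. Warchoł, Phys. Rev. Lett. **113**, 104102 (2014).

[18] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).
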